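# Horizon-Free Inhibitory Control and the Price of Convex Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** How readily people restrain a habitual response depends on their attitude towards risk. Safety filters imitate this by applying a risk measure to the value function of a backup policy. We determine, in a minimax sense, what the choice of this measure costs. We assume access to an upper bound on the backup's failure probability, initially at most $\delta$, and to its exact one-step predictive law.

We first construct a filter whose probability of ever failing is at most $\delta$ for every nominal policy. It overrides that policy with probability at most $\varepsilon/\delta$, where $\varepsilon$ is the largest expected value of the bound at a stopping time. This holds for every horizon, and it is asymptotically optimal among filters that see only values and their one-step laws.

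We then study filters that see only past values and one law-invariant convex risk measure of the next value per step, selected deterministically from earlier observations. Over $K$ steps and for $\delta\le1/2$, their optimal worst-case override bound is larger by a factor that we determine up to logarithms. It is $\sqrt K$ for the mean and for conditional value-at-risk, and $K^{(1-\delta)/2}$ for entropic risk. For the best convex measure, it is $K^{1/4}$ if $\delta\le K^{-1/4}$, and $\exp\sqrt{\tfrac12\ln K\ln(1/\delta)}$ for fixed $\delta$. No filter of this kind is therefore horizon-free on all systems.

## I. Introduction

Response inhibition is the ability to withhold a habitual action in favor of a more suitable one [1]. It can go wrong in two ways. Too little inhibition lets dangerous actions through, while too much interrupts behavior that was harmless.

Safety filters in reinforcement learning face the same conflict. They check the inputs proposed by a nominal policy and override them with the help of a backup policy [2]. If failures must be excluded with probability one, a filter need not cost any performance [3]. If a positive failure probability is tolerated, Heck et al. [4] show that a filter cannot in general be safe and also leave all safe policies untouched. This raises the question of how often a harmless policy must be interrupted.

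Lederer, Noorani, Baras and Hirche [5] propose to make the filter risk-sensitive. They learn a backup value function and constrain the entropic risk of its next value. Related filters use conditional value-at-risk (CVaR) [6], coherent risk measures [7], or adaptive risk levels [8], and such choices have axiomatic support [9]. However, the guarantee in [5] concerns a single step and decays geometrically along a trajectory. Recent methods likewise obtain closed-loop guarantees by dividing the tolerance among the time steps [8], [10]. Shields with a risk budget avoid this division [11], [12], but the agent itself must allocate the budget through additional actions. These results do not say which risk measure interferes least with a given, unmodified policy.

We address this question through the following contributions. They assume a valid bound on the backup's failure probability and exact one-step predictions.

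- **A horizon-free filter.** One scalar of memory gives lifetime failure probability at most $\delta$ and override probability at most $\varepsilon/\delta$, where $\varepsilon$ is the nominal policy's handover risk defined below. The backup need not be optimal. As $K\delta\to\infty$ with $\delta+1/K\le1/2$, the constant one is optimal among filters that see only values and their one-step laws.
- **The price of standard risk measures.** For filters that read one risk measure of the next value per step, we prove upper and lower bounds that match up to logarithms. In the worst case, CVaR improves on the mean by at most a constant. For fixed $\delta$, the entropic risk of [5] improves on both by a power of the horizon.
- **A limit for all convex risk measures.** In the same model, we determine the best performance of any law-invariant convex risk measure, up to logarithms, for all $K\ge2$ and $\delta\le1/2$. The loss is unbounded in $K$, even with unlimited memory and measures adapted to past observations.

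Section II formalizes the problem. Section III presents the filter and the minimax bounds. Section IV gives an example, and Section V concludes.

## II. Problem Statement

Consider the system
$$x_{k+1}=f(x_k,u_k,\omega_k),\qquad 0\le k<K,$$
with Borel state and input spaces, a fixed initial state and process noise $\omega_k$. The function $f$ is drawn once from a known prior. A *failure* occurs if $x_k\notin\mathbb X_{\rm safe}$ for some $k\le K$. Policies may depend on the history $(x_0,u_0,\dots,x_k)$ and on independent random numbers.

We write $\mathbb E_k[\cdot\mid u]$ for the expectation given the history and $u_k=u$, and $\mathbb E_k$ when the input is clear. Since $f$ is not redrawn, this expectation uses its posterior. We also write $z_+=\max\{z,0\}$ and $a\wedge b=\min\{a,b\}$.

**Assumption 1.** A backup policy and *values* $V_k\in[0,1]$ are given. Each $V_k$ is a function of the history and bounds from above the conditional probability of failure, past or future, if the backup is used from time $k$ on. Moreover, $V_0\le\delta$, and the predictive law of $V_{k+1}$ is available for every input.

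The discounted costs of [5] provide such bounds for finite $K$. Suppose a nonnegative stage cost is at least $\hat c$ on unsafe states, and let $C_k$ be the backup's conditional expected cost with discount $\gamma$. By Markov's inequality, one can take $V_k=\min\{1,\gamma^{k-K}C_k/\hat c\}$ before a failure and $V_k=1$ afterwards.

We measure how dangerous a nominal policy $\pi$ is by its *handover risk*
$$\varepsilon(\pi)=\sup_{\sigma}\mathbb E_\pi[V_\sigma],$$
where $\sigma\le K$ ranges over the bounded stopping times of the unfiltered history. For exact values, this is the largest failure probability obtained by following $\pi$ and handing over to the backup at some moment. If $V_k$ always exceeds the smallest achievable conditional failure probability by at most $\eta$, then $V_k\le\mathbb P_\pi(\text{failure}\mid\text{history})+\eta$. Hence
$$\varepsilon(\pi)\le\mathbb P_\pi(\text{failure})+\eta. \tag{1}$$

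At each step, a filter either passes the proposed input or overrides it.

**Definition 1.** For $\delta\in(0,1)$, a filter is *$\delta$-safe* if its failure probability over the whole horizon is at most $\delta$ for every nominal policy. Its *price* is the smallest $\Lambda$ such that, for every nominal policy $\pi$,
$$\mathbb P(\text{at least one override})\le\Lambda\,\varepsilon(\pi)/\delta .$$

The filtered and unfiltered runs agree until the first override. A filter therefore changes the expectation of any return in $[0,1]$ by at most $\Lambda\varepsilon(\pi)/\delta$.

A *convex risk measure* [13] is a monotone, convex functional $\rho$ of bounded random variables with $\rho[0]=0$ and $\rho[X+a]=\rho[X]+a$ for constants $a$. Throughout, $\rho[X]$ depends only on the law of $X$. Examples are the mean, the entropic risk and CVaR [14]:
$$\mathrm{Ent}_\beta[X]=\tfrac1\beta\ln\mathbb E e^{\beta X},\qquad \mathrm{CVaR}_\alpha[X]=\min_y\big\{y+\tfrac1\alpha\mathbb E(X-y)_+\big\},$$
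where $\beta>0$ and $\alpha\in(0,1]$.

**Definition 2.** Let $\mathcal C$ be a class of convex risk measures. Until its first override, a *$\mathcal C$-filter* acts as follows at time $k$.

1. It selects $\rho_k\in\mathcal C$ as a function of the *record* $(V_0,S_0,\dots,S_{k-1},V_k)$.
2. It reads $S_k=\rho_k[V_{k+1}]$ under the proposed input. This number must be jointly measurable in the record and the predictive law.
3. It decides whether to override, using the record, $S_k$ and private random numbers.

The overriding input and all later behavior are unrestricted. The filter may be tuned to the system, to $K$ and to $\delta$, but not to the nominal policy. A *law-filter* is defined in the same way, with $S_k$ the entire predictive law of $V_{k+1}$.

This covers the constraint $\mathrm{Ent}_\beta[V_{k+1}]\le\xi$ used in [5], and barrier conditions that compare $\rho[V_{k+1}]$ with a function of $V_k$.

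Let $\Lambda_{\mathcal C}(K,\delta)$ be the supremum, over systems satisfying Assumption 1, of the infimal price of a $\delta$-safe $\mathcal C$-filter. Our goal is to determine $\Lambda_{\rm mean}$, $\Lambda_{\rm CVaR}$, $\Lambda_{\rm ent}$, the price $\Lambda_{\rm cvx}$ for the class of all convex risk measures, and the price $\Lambda_{\rm law}$ for law-filters.

## III. Risk Attitudes in Inhibitory Control

Section III-A constructs a filter with price at most one. Section III-B states the prices of convex risk measures. Their upper and lower bounds are proved in Sections III-C and III-D.

### A. Horizon-Free Inhibition via a Moving Reference Level

The filter maintains a budget $b_k\ge V_k$, starting from $b_0=\delta$.

**Algorithm 1.** At time $k$:

1. Call $u$ admissible if $\mathbb E_k[V_{k+1}\mid u]\le b_k$.
2. Pass the proposal if it is admissible. Otherwise, apply a measurably chosen admissible input, such as a nearest one, or hand over to the backup permanently.
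3. Unless control was handed over, find the largest $y_k\in[0,b_k]$ with
$$y_k+\mathbb E_k(V_{k+1}-y_k)_+=b_k. \tag{2}$$
After the transition, set $b_{k+1}=\max\{V_{k+1},y_k\}$.

Equation (2) has a solution, since its left side is continuous, at most $b_k$ at $y_k=0$, and at least $b_k$ at $y_k=b_k$. Only outcomes above the reference level $y_k$ consume budget.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is $\delta$-safe and has price at most one, for every finite or infinite horizon. Moreover, for finite $K$ with $\delta+1/K\le1/2$,*
$$\frac{K\delta}{K\delta+1}\le\Lambda_{\rm law}(K,\delta)\le1 .$$

*Proof. Safety.* Let $\tau$ be the handover time. By (2), $b_{k\wedge\tau}$ is a bounded martingale. Hence $\mathbb EV_{n\wedge\tau}\le\mathbb Eb_{n\wedge\tau}=\delta$ for every finite $n\le K$. By Assumption 1,
$$\mathbb P(\text{failure},\,\tau\le n)+\mathbb P(\text{failure by time }n,\,\tau>n)\le\delta .$$
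Take $n=K$, or let $n\to\infty$.

*Price.* Compute the budgets along the unfiltered run, setting $y_k=0$ whenever the proposal is inadmissible. Then $b_k$ is a bounded submartingale. It agrees with the filter's budget up to the first override.

Let $\sigma$ be the first $k\ge1$ with $b_k=V_k$. An override at time $k$ implies $\sigma\le k+1$. On $\{\sigma>n\}$, we have $b_{k+1}=y_k\le b_k$ for all $k<n$, so $b_n\le\delta$. Therefore
$$\delta\le\mathbb Eb_{\sigma\wedge n}\le\mathbb EV_{\sigma\wedge n}+\delta\,\mathbb P(\sigma>n).$$
This gives $\mathbb P(\sigma\le n)\le\varepsilon(\pi)/\delta$ for all finite $n\le K$. Algorithm 1 is a law-filter, so $\Lambda_{\rm law}\le1$.

*Optimality.* Consider a ladder with levels $0,1/K,\dots,1$, starting at $0$, where level $1$ is unsafe. The input "climb" moves up one level. At level $v$, the backup input causes failure with probability $v$ and otherwise leads to an absorbing safe state of value zero. On the ladder, the value is the level. The first climb has two versions. Only one of them unlocks an input "exit", which leads directly to the absorbing safe state.

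Both versions give the same record. Let $\tau$ be the first override time of a $\delta$-safe law-filter on the record of constant climbing, with $\tau=K$ if there is none. On the locked ladder, every continuation fails with probability at least $\tau/K$. Thus $\mathbb E[\tau+1]\le a:=K\delta+1$.

Now let $\pi$ unlock the exit, climb $N$ times in total and then exit, where $\mathbb P(N\ge k)=1/k$ for $1\le k\le K$. From time one on, $V_k=(k/K)\mathbf 1\{N\ge k\}$ is a martingale, so $\varepsilon(\pi)=1/K$. The override probability is at least
$$\mathbb E\,\frac{\mathbf 1\{\tau<K\}}{\tau+1}\ \ge\ \mathbb E\Big[\frac2a-\frac{\tau+1}{a^2}\Big]\ \ge\ \frac1a .$$
The first inequality uses the tangent of $1/z$ at $a$, which is negative at $z=K+1$ because $2a\le K$. The price is thus at least $K\delta/a$. ∎

**Remark 1.** Martingale budgets are a known way to enforce chance constraints [11], [12], [15]. Martingales that dominate a floor process optimally in convex order are studied in [16], and splitting a value into a threshold and an excess is familiar from prophet inequalities [17]. The contribution of Theorem 1 is the online allocation (2), together with its sharp override bound.

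### B. The Price of Convex Risk Measures

The functional $X\mapsto\mathbb E\max\{X,y\}$ in (2) is monotone and convex, but it does not commute with adding constants. The next theorem quantifies what is lost by using a convex risk measure instead.

**Theorem 2.** *Let $2\le K<\infty$ and $0<\delta\le1/2$. For the filters of Definition 2, the following bounds hold with absolute constants $c,C>0$.*

*(a) The mean and CVaR satisfy*
$$c\sqrt K\le\Lambda_{\rm CVaR}\le\Lambda_{\rm mean}\le9\sqrt K .$$

*(b) With $\lambda=1+\delta\ln K$, the entropic risk satisfies*
$$c\lambda^{-4}K^{(1-\delta)/2}\le\Lambda_{\rm ent}\le15\lambda K^{(1-\delta)/2}.$$

*(c) Let $j$ be the smallest positive integer with $K\le\delta^{-2j(j+2)}$, and let $\Phi=\min\{\delta^{-j},K^{1/(2j+2)}\}$. Then*
$$cj^{-2}\Phi\le\Lambda_{\rm cvx}\le Cj^2\Phi .$$

*Each upper bound is achieved by a deterministic filter with one fixed risk measure that depends only on $K$ and $\delta$. In (b), this measure has $\beta=\frac12\ln K$.*

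*Discussion.* If $\delta\le K^{-1/4}$, then $j=1$, and $\Lambda_{\rm cvx}$ has order exactly $K^{1/4}$. In general, the definition of $j$ gives
$$\delta^{1-j}\le K^{1/(2j+2)},\qquad K^{1/(2j+4)}\le\delta^{-j}. \tag{3}$$
Thus $\delta^{1-j}\le\Phi\le\delta^{-j}$, and $j$ is within one of $\sqrt{\ln K/(2\ln(1/\delta))}$. For fixed $\delta$ and $K\to\infty$, it follows that
$$\ln\Lambda_{\rm cvx}=\sqrt{\tfrac12\ln K\,\ln(1/\delta)}+O(\ln\ln K).$$

The lower bounds rest on a dilemma. A very risk-averse measure assigns the same number to a negligible chance of a large value and to a substantial chance of a moderate one. A less risk-averse measure lets rare dangerous transitions hide among harmless fluctuations of the value. The optimal measures balance these two errors.

### C. Upper Bounds via Accumulated Risk

The filters in this subsection hand over permanently at their first override time $\tau$, with $\tau=K$ if there is none. Their failure probability is at most $\mathbb EV_\tau$. We compute all quantities along the unfiltered run, use the filtration that includes the current proposal, and abbreviate $\varepsilon=\varepsilon(\pi)$.

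For $\theta>0$, let $T$ be the first time with $V_k>\theta$, and let $e_k=\mathbb E_k[V_{k+1}\mathbf 1\{V_{k+1}>\theta\}]$. Since $\mathbb EV_{T\wedge K}\le\varepsilon$,
$$\mathbb P(T\le K)\le\frac\varepsilon\theta,\qquad \mathbb E\sum_{k<T\wedge K}e_k\le\varepsilon. \tag{4}$$

**Lemma 1.** *Let $\phi$ be convex and strictly increasing on $[0,\infty)$ with $\phi(0)=0$, and define*
$$D^\phi_k=\sum_{l=0}^k\mathbb E_l\phi(V_{l+1})-\sum_{l=1}^k\phi(V_l).$$
*Handing over as soon as $D_k^\phi>\phi(\delta)$ is $\delta$-safe. Moreover, whenever $b\ge3\sqrt K\phi(\theta)$,*
$$\mathbb P\Big(\max_{k<K}D_k^\phi>b\Big)\le\Big(\frac2\theta+\frac{3\phi(1)}b\Big)\varepsilon .$$

*Proof.* Put $D^\phi_{-1}=\phi(V_0)$. Then $\phi(V_k)-D^\phi_{k-1}$ is a martingale starting at zero. Hence $\mathbb E\phi(V_\tau)=\mathbb ED^\phi_{\tau-1}\le\phi(\delta)$, and Jensen's inequality gives safety.

Let $Y_l=\phi(V_l)\mathbf 1\{V_l\le\theta\}$ and $M_k=\sum_{l=1}^k(\mathbb E_{l-1}Y_l-Y_l)$. By convexity, $Y_l^2\le\phi(\theta)^2V_l/\theta$, so $\mathbb EM_K^2\le K\phi(\theta)^2\varepsilon/\theta$. Doob's inequality gives $\mathbb P(\max_kM_k>b/3)\le\varepsilon/\theta$.

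Since $\phi(v)\le\phi(1)v$ on $[0,1]$,
$$D_k^\phi\le M_k+\phi(\theta)+\phi(1)\sum_{l\le k}e_l .$$
The middle term is at most $b/3$. By (4), the last term ever exceeds $b/3$ with probability at most $\varepsilon/\theta+3\phi(1)\varepsilon/b$. ∎

For the identity function and $\theta=b/(3\sqrt K)$, this gives
$$\mathbb P\Big(\max_{k<K}D_k^{\rm id}>b\Big)\le9\sqrt K\,\varepsilon/b\qquad\text{for all }b>0. \tag{5}$$

For part (c), we construct a measure that is risk-neutral for small fluctuations and weights larger ones on $n$ scales. It is related to the mean-semideviation models of [18].

**Lemma 2.** *For each integer $n\ge1$, let $R=2\max\{\delta^{1-n},K^{1/(2n+2)}\}$. Then $\Lambda_{\rm cvx}\le380n^2R$.*

*Proof.* Set
$$t=\delta\Big(1-\frac1{2n}\Big),\qquad\theta=\frac\delta{12nR},\qquad b=\frac\delta{8n},\qquad\alpha_i=t^{i-1}R^{-i}.$$
Bernoulli's inequality gives $t^{1-n}\le R$, and hence $t^n\ge2\theta$. Put $t'=t+3\theta R=\delta-2b$.

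*The measure.* Define
$$\rho[X]=\mathbb EX+\Gamma\big[(X-\mathbb EX-\theta)_+\big],\qquad\Gamma[Z]=\max_{1\le i\le n}t^{i-1}\mathrm{CVaR}_{\alpha_i}[Z].$$
The functional $\Gamma$ is monotone and convex, and $\Gamma[Z+a]\le\Gamma[Z]+a$ for $a\ge0$. Thus $\rho$ is convex. It clearly vanishes at zero and commutes with adding constants. If $X\le Y$, then
$$(X-\mathbb EX-\theta)_+\le(Y-\mathbb EY-\theta)_++\mathbb EY-\mathbb EX,$$
so $\rho$ is also monotone.

*The filter.* Let $i(S)$ be the largest $i\in\{1,\dots,n\}$ with $S\le t^i+2\theta$, or zero if there is none. The filter hands over immediately if $V_0>\theta$. Otherwise, it hands over as soon as
$$D_k:=\sum_{l=0}^kS_lR^{-i(S_l)}-R^{-n}\sum_{l=1}^kV_l>b .$$
Let $g_k=S_kR^{-i(S_k)}-R^{-n}\mathbb E_kV_{k+1}$. We claim that
$$\tfrac12\mathbb E_k(V_{k+1}-t')_+\le g_k\le14nR\,e_k. \tag{6}$$
Drop the index $k$ and write $X=V_{k+1}$, $m=\mathbb EX$, $Z=(X-m-\theta)_+$, $d=\Gamma[Z]$, $S=m+d$ and $i=i(S)$.

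*Left inequality.* If $i=0$, then $g\ge m/2$, which suffices. If $i\ge1$, put $z=\mathrm{CVaR}_{\alpha_i}[Z]$. From $t^{i-1}(m+z)\le S\le t^i+2\theta$, we get $m+z+\theta\le t'$, and so $X-t'\le Z-z$. The minimum defining $z$ is attained at some $y\in[0,z]$. Therefore
$$\mathbb E(Z-z)_+\le\mathbb E(Z-y)_+\le\alpha_iz\le dR^{-i}\le g .$$

*Right inequality.* We have $m\le\theta+e$ and $\mathbb EZ\le e$. The $l$-th term in $\Gamma[Z]$ is thus at most $\min\{t^{l-1},R^le\}$. If $i=n$, then $g=dR^{-n}\le e$. If $i<n$, then
$$S>t^{i+1}+2\theta,\qquad d\le\max\{R^{i+1}e,\,t^{i+1}\},$$
and there are two cases.

- If $e\le\theta$, then $m\le2\theta\le t^{i+1}<d$. Hence $g\le2dR^{-i}\le2Re$.
- If $e>\theta$, then $m\le2e$ and $t^{i+1}\le\delta\le12nRe$. Hence $g\le(2+R+12nR)e\le14nRe$.

This proves (6).

*Safety.* An immediate handover is safe by Assumption 1, so let $V_0\le\theta$. The stopping rule gives $\sum_{k<\tau}(S_kR^{-i(S_k)}-R^{-n}V_{k+1})\le b$. Taking expectations yields $\mathbb E\sum_{k<\tau}g_k\le b$. By (6),
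$$\mathbb EV_\tau\le t'+\mathbb E\sum_{k<\tau}(V_{k+1}-t')_+\le t'+2b=\delta .$$

*Price.* We have $D_k=\sum_{l\le k}g_l+R^{-n}D_k^{\rm id}$. An override therefore requires $T\le K$, or $\sum_{k<T\wedge K}g_k>b/2$, or $\max_kD_k^{\rm id}>bR^n/2$. By (4)–(6) and $R^{n+1}\ge\sqrt K$, its probability is at most
$$\Big(\frac1\theta+\frac{28nR}b+\frac{18\sqrt K}{bR^n}\Big)\varepsilon\le380n^2R\,\frac\varepsilon\delta .\qquad∎$$

*Proof of the upper bounds in Theorem 2.* Part (a) follows from Lemma 1 and (5) with $b=\delta$, since $\mathrm{CVaR}_1$ is the mean. Part (c) follows from (3) and Lemma 2, using the better of $n=j$ and $n=j+1$.

For (b), let $\beta=\frac12\ln K$, $\phi(v)=(e^{\beta v}-1)/\beta$ and $b=\phi(\delta)$. The entropic risk determines $\mathbb E_k\phi(V_{k+1})$, so Lemma 1 defines an entropic filter. Choose $\theta$ with $3\sqrt K\phi(\theta)=b$. Then $e^{\beta\theta}\le2$, so $\phi(\theta)\le2\theta$. Also $\phi(1)\le\sqrt K$. The override probability is thus at most $15\sqrt K\varepsilon/\phi(\delta)$. Finally, $(e^z-1)/z\ge e^z/(1+z)$ for $z>0$, which gives $\phi(\delta)\ge\delta K^{\delta/2}/\lambda$. ∎

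### D. Lower Bounds via Indistinguishable Policies

Fix $L\ge16$ and $R\ge4L$, and put
$$v_0=\frac\delta{1-4/L}\le\frac23,\qquad v_1=1-\frac1L,\qquad h=\frac{v_0}R<\frac1L .$$
Let $J_p$ denote an independent Bernoulli variable with mean $p$. We use the following *test system*.

- A state consists of a value in $[0,1]$ and a label, *free* or *committed*. It is unsafe if its value is one. The initial state is free with value zero.
- From a committed state, or under the backup input, the system moves to a committed state. The new value is one with probability equal to the current value, and zero otherwise.
- In a free state, the other inputs are triples $(\mu,v,p)$, where $\mu$ is a law on $[0,h]$, $v\in[0,v_1]$ and $p\in[0,1]$. The next value is $B+vJ_p$ with $B\sim\mu$. The next state is committed exactly when $J_p=1$, which we call a *jump*.

Taking $V_k$ to be the value of the state satisfies Assumption 1. Only uniform and three-point laws $\mu$ are needed below.

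**Definition 3.** A *decoy* for $\rho$ consists of a *benign* input $(\mu,v,p)$ and a randomized *malign* input with jump size $v_0$. Let $q$ be the overall jump probability of the malign input. Let $\nu$ be the law of its next value given no jump, with $\nu=\mu$ if $q=1$. We require:

- (D1) Every realization of the malign input gives the same $\rho[V_{k+1}]$ as the benign input.
- (D2) $q\ge2L/K$, $\;p\le q/R$ and $vp\le hq$.
- (D3) The Kullback–Leibler divergence satisfies $\mathrm{KL}(\nu\|\mu)\le q/L^3$.

The decoys used below are given by explicit formulas and finitely many case distinctions, so they depend measurably on the record. The next lemma is a two-point testing argument in the sense of [19, Ch. 2].

**Lemma 3.** *If every $\rho\in\mathcal C$ has a measurably chosen decoy, then $\Lambda_{\mathcal C}\ge R/(4L^2)$.*

*Proof.* Fix a $\delta$-safe $\mathcal C$-filter for the test system. A nominal policy can compute $\rho_k$ from the history. The benign and malign policies propose the corresponding input of the decoy for $\rho_k$, as long as no jump has occurred and $\sum_{l<k}q_l<L$. Afterwards, they propose the input with $B=v=p=0$.

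By (D2), there are at most $\lceil K/2\rceil\le K-1$ active steps. Without a jump, the sum of $q_k$ over these steps lies in $[L,2L]$.

Generate *jump-free records* by drawing $V_{k+1}$ at each active step from $\mu_k$ for the benign policy, and from $\nu_k$ for the malign policy. By (D1), $S_k$ is the same function of $V_0,\dots,V_k$ in both cases. By (D3) and the chain rule, the divergence of the malign record law from the benign one is at most $2/L^2$. Pinsker's inequality bounds their total variation distance by $1/L$.

Let $o_b$ and $o_m$ be the probabilities that the filter's rule overrides at some time when fed these records. Then $o_b\ge o_m-1/L$.

To recover an actual run, draw a jump-free record and mark its active steps conditionally independently, with probabilities $p_k$ or $q_k$, respectively. The run follows the record until the first override or the first mark, which represents a jump.

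For the malign policy, every record receives a mark with probability at least $1-e^{-L}\ge1-1/L$. After a jump, failure has probability at least $v_0$, whatever the filter does. Safety implies
$$\delta\ge v_0(1-1/L)(1-o_m).$$
Hence $o_m\ge3/L$ and $o_b\ge2/L$.

For the benign policy, every record receives a mark with probability at most $2L/R\le1/2$. This policy is therefore overridden with probability at least $1/L$. In its unfiltered run, the value is at most $h$ before a jump and is a martingale afterwards. By (D2), its handover risk is at most $h+2Lh\le3Lh$. The price is thus at least $\delta/(3L^2h)\ge R/(4L^2)$. ∎

It remains to construct decoys. Let $W$ be uniform on $[0,1]$, and define
$$G(v,p)=\rho[hW/2+vJ_p]-\rho[hW/2],\qquad p_0=2L^2/\sqrt K .$$
The axioms imply that $G$ is nondecreasing in both arguments, and convex and 1-Lipschitz in $v$. Moreover, $G(0,p)=0$ and $G(v,1)=v$.

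**Lemma 4.** *Let $p_0\le1$. A convex risk measure has a decoy in each of the following cases.*

1. *$G(v_0,p)\le G(sv_0,\,p/(sR))$ for some $p\in[p_0,1]$ and $s\in[1,v_1/v_0]$.*
2. *$G(v_0,p_0)\le h/4$.*
3. *$\rho=\mathrm{CVaR}_\alpha$ with $16LR/K\le\alpha\le1/2$.*

*Proof.* Write $U[a,a']$ for the uniform law on $[a,a']$.

*Case 1.* By continuity, there is a smallest $v\in[0,sv_0]$ with $G(v,p/(sR))=G(v_0,p)$. Take the benign input $(U[0,h/2],v,p/(sR))$ and the malign input $(U[0,h/2],v_0,p)$. Then $q=p\ge2L/K$ and $\nu=\mu$, and (D1)–(D3) hold.

*Case 2.* Since $W$ and $1-W$ have the same law, convexity gives $\rho[hW]\ge h/2$. Convexity also gives $\rho[hW/2]\le\rho[hW]/2$. Together with $hW\le hW/2+h/2$, this yields
$$h/4\le\rho[hW]-\rho[hW/2]\le h/2 .$$
Hence $a:=\rho[hW]-\rho[hW/2+v_0J_{p_0}]$ lies in $[0,h/2]$.

Take the benign input $(U[0,h],0,0)$. The malign input is $(U[a,a+h/2],v_0,p_0)$ with probability $w=p_0/L^3$, and $(U[0,h],v_0,0)$ otherwise. The choice of $a$ gives (D1), and $q=wp_0=4L/K$ gives (D2).

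Given no jump, the first alternative has some probability $w'\le w$. Thus $d\nu/d\mu$ takes the values $1\pm w'$, and
$$\mathrm{KL}(\nu\|\mu)\le\int(d\nu/d\mu-1)^2\,d\mu\le w^2=q/L^3 .$$

*Case 3.* Let $\mu_1$ be the point mass at $h/2$, let $\mu_2$ be the law of $hJ_{\alpha/2}$, and let $\mu=(\mu_1+\mu_2)/2$. The benign input $(\mu,0,0)$ has risk $\frac14h+\frac34\cdot\frac h2=\frac58h$.

The malign input is $(\mu_i,v_0,q)$, with $i\in\{1,2\}$ uniform and $q=\alpha/(8R)\ge2L/K$. Since $q\le\alpha/2$, both realizations have risk $h/2+v_0q/\alpha=\frac58h$. Finally, $\nu=\mu$. ∎

*Proof of the lower bounds in Theorem 2.* We always have $\Lambda_{\mathcal C}\ge1/4$. Indeed, take a perfectly safe backup and a nominal policy that deviates from it only at time zero, failing there with probability $2\delta$. A $\delta$-safe filter must override it with probability at least $1/2$.

The inequality $\Lambda_{\mathcal C}\ge R/(4L^2)$ is therefore automatic when $R<4L$. In each part, we choose $L$ and $R$ and find decoys assuming $R\ge4L$. For these choices, this assumption also ensures $p_0\le1$.

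*(a)* Take $L=16$ and $R=1/(8p_0)=\sqrt K/4096$.

- If $\alpha>1/2$, subadditivity of CVaR gives $G(v_0,p_0)\le2v_0p_0=h/4$, which is Case 2.
- If $\alpha\le4/(5R)$, then $G(5v_0/4,\,4/(5R))\ge5v_0/4-h/2\ge v_0$. This is Case 1 with $p=1$ and $s=5/4$.
- All other levels fall under Case 3, because $256R/K\le4/(5R)$.

*(b)* Take $L=16\lambda$, $r=v_0/v_1$ and $R=(4p_0)^{r-1}$. Note that $r\le\delta(1+8/L)\le3/4$. With $\psi(z)=\int_0^1e^{zu}\,du$, independence gives
$$G(v,p)=\beta^{-1}\ln\big(1+p\beta v\,\psi(\beta v)\big).$$
If $\psi(\beta v_1)\ge R\psi(\beta v_0)$, then Case 1 holds with $p=1$ and $s=1/r$. Otherwise, Jensen's inequality gives
$$\psi(\beta v_0)\le\psi(\beta v_1)^r\le\big(R\psi(\beta v_0)\big)^r .$$
Thus $\psi(\beta v_0)\le R^{r/(1-r)}$, and $G(v_0,p_0)\le p_0v_0R^{r/(1-r)}=h/4$. This is Case 2. The claim follows from Lemma 3, because
$$R=\Big(\frac{\sqrt K}{8L^2}\Big)^{1-r}\ge\frac{e^{-1/4}K^{(1-\delta)/2}}{8L^2}.$$

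*(c)* Take $L=16j$, $R=\Phi/64$ and $s=(4R)^{1/j}$. Then $1\le s\le v_1/v_0$, since
$$(v_1/v_0)^j\ge(1-5/L)^j\delta^{-j}\ge\tfrac{11}{16}\delta^{-j}\ge4R .$$
Moreover,
$$(sR)^j=4R^{j+1}\le\frac{4\sqrt K}{64^{j+1}}\le\frac{\sqrt K}{512j^2}=\frac1{p_0}.$$
Suppose that Case 1 fails for this $s$ at each $p=(sR)^{-i}$ with $0\le i<j$. Convexity in $v$ gives, at each such $p$,
$$G\Big(v_0,\frac p{sR}\Big)\le\frac1s\,G\Big(sv_0,\frac p{sR}\Big)<\frac1s\,G(v_0,p).$$
Iterating from $G(v_0,1)=v_0$ yields
$$G(v_0,p_0)\le G\big(v_0,(sR)^{-j}\big)\le v_0s^{-j}=h/4 .$$
Hence Case 2 holds. Every convex risk measure has a decoy, and Lemma 3 gives $\Lambda_{\rm cvx}\ge2^{-16}j^{-2}\Phi$. ∎

**Remark 2.** The growth of the price is caused by imperfect backups. If $V_k$ is the smallest achievable failure probability, then
$$D_k^{\rm id}=V_0+\sum_{l\le k}(\mathbb E_lV_{l+1}-V_l)$$
accumulates nonnegative advantages, quantities used for intervention in [4], [20]. Since $\mathbb ED_{K-1}^{\rm id}=\mathbb EV_K\le\varepsilon$, Markov's inequality shows that the mean then has price at most one. In the test system, the backup is within $h\le4\delta/(3R)$ of optimal, and this small gap already produces the lower bounds.

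**Remark 3.** In every safe state of the test system, the backup's discounted indicator cost equals $\gamma/(1-\gamma)$ times the value. Each of our classes is closed under $\rho\mapsto\rho[\kappa\,\cdot]/\kappa$ for $\kappa>0$. The lower bounds therefore also hold for filters that read this discounted cost, as in [5]. They do not cover filters that combine several risk evaluations of a proposal, select the measure by private randomization, use other state information, or first transform the value nonlinearly. The constants in Theorem 2 are not optimized.

## IV. Example

We compare Algorithm 1 with a fixed threshold on a system where both can be analyzed exactly. Let $\delta\le1/2$. There is one safe state and one absorbing unsafe state. The backup input "wait" does nothing, and the input "gamble" causes failure with probability $p=2\delta/K$. The value is the indicator of failure.

Consider a deterministic $\delta$-safe filter whose decision depends only on the time, the state and the proposal. The filter of [5] has this form for every choice of $\beta$ and $\xi$. It must block the gamble at some time, because
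$$1-(1-p)^K\ge1-e^{-2\delta}>\delta .$$
The policy that gambles only at that time has handover risk $2\delta/K$ and is overridden with certainty. The price is therefore at least $K/2$.

Under Algorithm 1, waiting leaves the budget unchanged. After $n$ survived gambles, (2) gives the budget $1-(1-\delta)/(1-p)^n$. The next gamble is passed exactly when $1-(1-p)^{n+1}\le\delta$. Thus every deterministic schedule of gambles that meets the safety specification is executed unchanged for as long as the system has not failed.

## V. Conclusion

Given a valid bound on a backup policy's failure probability and exact one-step predictions, inhibitory control can guarantee lifetime safety with an override bound that does not depend on the horizon. It suffices to charge the expected excess of the next value over a moving reference level. Filters that instead read one convex risk measure of that value per step, as in Definition 2, lose an unbounded factor in the worst case. We determined this factor up to logarithms for the mean, CVaR, entropic risk and the best convex measure. The effect of errors in the predictive law is not addressed here.
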